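\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{thmmain}{Main Theorem}
\theoremstyle{definition}
\newtheorem{Def}{Definition}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AMO}{\mathcal{AMO}}
\newcommand{\pimax}{\pi_{\max}}
\newcommand{\heta}{\widehat{\eta}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\COM}{\textup{\textsc{Committee}}}
\newcommand{\SWAP}{\textup{\textsc{Swap}}}

\title{A Short Proof of Efficient Optimal Learning\\ for Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dud\'ik et al.\ (2011) proved that a cost-sensitive classification oracle
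suffices to attain optimal regret for i.i.d.\ contextual bandits in
polynomial time. We give a short, self-contained proof of this theorem. Our
learner follows the votes of a small committee of policies, which it finds
by swapping one member at a time. A harmonic potential bounds the number of
swaps. The regret bound comes from three uses of Markov's inequality, a
telescoping sum and Azuma's inequality. With $K$ actions and $N$ policies,
the regret after $T$ rounds is $O(\sqrt{TK\log(N/\delta)})$ with probability
$1-\delta$, which is slightly smaller than the original bound.
\end{abstract}

\section{INTRODUCTION}

A round of the i.i.d.\ contextual bandit problem has three steps:
\begin{enumerate}
\item A context and a vector of $K$ rewards are drawn from an unknown
  distribution, and the learner is shown the context.
\item The learner picks one of the $K$ actions.
\item The learner collects the reward of that action and never sees the others.
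\end{enumerate}
The aim is to earn nearly as much as the best of $N$ given policies. Since
$N$ may be huge, the learner can reach the policies only through an oracle
that solves supervised problems.

The main theorem of \citet{Dudik} is that a polynomial-time learner of this
kind can have optimal regret. Precisely, their Theorems~5 and~11 give an
algorithm whose regret over $T$ rounds is
\begin{equation}\label{eq:original}
O\left(\sqrt{TK\log(TN/\delta)}+K\log(NK/\delta)\right)
\end{equation}
with probability at least $1-\delta$, and whose oracle calls and other work
in round $t$ are polynomial in $t$, $K$, $\log N$ and $\log(1/\delta)$. We
prove this theorem with a different algorithm, designed to make the proof
short.

\subsection{PREVIOUS WORK AND MOTIVATION}

Exponential weights attain optimal regret, but maintain a weight for every
policy \citep{EXP4,EXP4P}. Epoch-greedy needs only the oracle, but its
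regret grows as $T^{2/3}$ \citep{EpochGreedy}. \citet{Dudik} obtained both
properties with a minimax argument and nested runs of the ellipsoid method.
The simplest proof we know of is that of \citet{Agarwal}, who replaced these
tools by coordinate descent and updated the learner only between epochs.
Both proofs have three substantial parts, and we shorten each of them.
\begin{enumerate}
\item \emph{Finding an exploration distribution.} One needs a distribution
  over policies that has high estimated reward and also explores the actions
  of every promising policy. Agarwal et al.\ find it by descent on a
  logarithmic potential, with computed step sizes and a rescaling step. We
  use the uniform distribution on a list of $m$ policies. Adding or removing
  a member changes our potential by an amount known exactly, so there is no
  step size or second-order estimate.
\item \emph{Passing from observed contexts to new ones.} Both proofs need
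  variance estimates that hold uniformly over all distributions on policies.
  These are obtained by approximating an arbitrary distribution by a random
  sparse one \citep[Theorem~6 and Appendix~C]{Dudik}. We have only $N^m$
  candidates, so the approximation is unnecessary and only their union bound
  remains.
\item \emph{Relating estimated regret to true regret.} Both proofs track the
  variance of every policy's reward estimate through an induction over time.
  Our estimate is unlikely to overrate any policy, however poorly explored.
  We therefore track a single number, which measures how well the optimal
  policy is explored, and it cancels in a telescoping sum.
\end{enumerate}

The ingredients have earlier sources. Our selection
condition~\eqref{eq:select} is a form of the regret and variance constraints
of \citet{Dudik} and \citet{Agarwal}. The latter also use geometric epochs,
and their experimental variant, Online Cover, keeps a fixed-size set of
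policies, though without a regret guarantee. The potential is that of
\citet{Rosenthal} for congestion games. The swap search and its averaging
argument are those of local search for proportional approval voting
\citep{Aziz}, with a linear term added. The reward estimate is the
logarithmic smoothing estimator of \citet{Sakhi}, analyzed in the manner of
\citet{Catoni}; \citet{Haddouche} study it with sequentially collected data.
That a downward-biased estimate requires exploration only of the comparator
is known from implicit exploration \citep{Neu,Gabbianelli}. Our contribution
is to combine these ideas: one committee size serves the search, the union
bound and the estimator, and this yields the recursion of
Lemma~\ref{lem:step}.

Other work treats variants of the problem. \citet{SimchiLevi} give a simple
optimal algorithm under a realizability assumption, which we do not make.
\citet{Banihashem} allow adversarial losses, given sampling access to the
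contexts, and \citet{Marinov} obtains first-order bounds. These last two
results bound expected regret and carry additional logarithmic factors, so
they do not imply~\eqref{eq:original}.

\subsection{WHAT WE PROVE}

Throughout, $\delta\in(0,1)$ and $L\doteq\lceil\ln(5N/\delta)\rceil$. The
algorithm $\COM$ is given $K$, $L$ and the oracle. It knows neither the
horizon nor the distribution of contexts.

\begin{thmmain}[Theorems~\ref{thm:regret} and~\ref{thm:cost}]
Fix any distribution of contexts and rewards, any class of $N$ policies, and
any $T\ge1$. With probability at least $1-\delta$, the regret of $\COM$
after $T$ rounds is at most
\[
408\sqrt{TKL}.
\]
In these rounds it always makes $O(1+\sqrt{TK/L}\,\log T)$ oracle calls in
total, and does $\mathrm{poly}(T,K,\log N)$ other work.
\end{thmmain}

The regret bound implies~\eqref{eq:original} and removes $T$ from the
logarithm. Taking $T=t$ bounds the work in round $t$. The number of oracle
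calls matches that of \citet{Agarwal} up to logarithmic factors. We have not
tried to optimize constants.

Section~\ref{sec:alg} proves the regret bound and Section~\ref{sec:oracle}
the computational bound. Section~\ref{sec:delay} shows that a feedback delay
of $\tau$ rounds costs an additive $O(\tau)$. The only result we quote
without proof is Azuma's inequality (Appendix~\ref{sec:azuma}).

\section{SETTING AND DEFINITIONS}

\subsection{THE SETTING}

We are given a context space $X$, a set $A$ of $K$ actions, and a set $\Pi$
of $N$ policies $\pi:X\to A$. The pairs $(x_t,\vec r_t)\in X\times[0,1]^A$
are independent draws from a distribution $D$, whose marginal on $X$ is
$D_X$. In round $t$ the learner sees $x_t$, picks $a_t$, and sees
$r_t\doteq r_t(a_t)$.

\begin{Def}
An \emph{argmax oracle} ($\AMO$) takes a finite list of pairs
$(x_s,\vec u_s)\in X\times\R^A$ and returns a policy $\pi\in\Pi$ that
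maximizes $\sum_s u_s(\pi(x_s))$.
\end{Def}

\subsection{REWARDS AND REGRET}

The value of a policy is
$\eta(\pi)\doteq\E_{(x,\vec r)\sim D}[r(\pi(x))]$. Fix a policy
$\pimax\in\Pi$ of largest value. The \emph{regret} after $T$ rounds is
$\sum_{t=1}^T(\eta(\pimax)-r_t)$.

\subsection{COMMITTEES}

A \emph{committee} of size $m$ is a list $C=(\pi_1,\dots,\pi_m)\in\Pi^m$,
with repetitions allowed. For a function $f$ on $\Pi$, we write
$f(C)\doteq\frac1m\sum_i f(\pi_i)$. Let $v_C(x,a)$ be the number of indices
$i$ with $\pi_i(x)=a$, that is, the number of \emph{votes} for $a$. Define
\[
W_C(x,a)\doteq\frac{v_C(x,a)+1}{m+K},\qquad
w_C(x,a)\doteq\frac1{v_C(x,a)+1},\qquad
b_C(\pi)\doteq\E_{x\sim D_X}\bigl[w_C(x,\pi(x))\bigr].
\]
Thus $W_C(x,\cdot)$ is the distribution on $A$ obtained by giving each
action one extra vote and drawing a vote at random. Playing it earns
expected reward at least
\begin{equation}\label{eq:play}
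\frac{m}{m+K}\,\eta(C)\ \ge\ \eta(C)-\frac Km .
\end{equation}
The \emph{bonus} $b_C(\pi)\in[0,1]$ is large when the actions of $\pi$ often
receive few votes.

\section{THE COMMITTEE ALGORITHM}\label{sec:alg}

\begin{algorithm}[ht]
\caption{$\COM(K,L)$}\label{alg:committee}
Define $m_j\doteq2^jK$ and $n_j\doteq4^jKL$. Let $C_0$ consist of $m_0$
copies of any policy.

For each epoch $j=0,1,2,\dots$:
\begin{enumerate}
\item For $n_j$ rounds, observe $x_t$, draw $a_t\sim W_{C_j}(x_t,\cdot)$,
  and observe $r_t$.
\item\label{step:estimate}
  Let $y_t(\pi)\doteq r_t\,w_{C_j}(x_t,a_t)\,\I(\pi(x_t)=a_t)$. With sums
  over the rounds of this epoch, define for any policy $\pi$ and committee $C$
  \[
  \heta(\pi)\doteq\frac{m_j+K}{n_j}\sum_t\ln\bigl(1+y_t(\pi)\bigr),
  \qquad
  \hb_C(\pi)\doteq\frac1{n_j}\sum_t w_C(x_t,\pi(x_t)).
  \]
\item\label{step:select}
  Let $C_{j+1}$ be a committee $C$ of size $m=m_{j+1}$ such that
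  \begin{equation}\label{eq:select}
  \heta(\pi)+8\,\hb_C(\pi)\ \le\ \heta(C)+\frac{9K}{m}
  \qquad\text{for all }\pi\in\Pi.
  \end{equation}
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:committee} plays one committee per epoch and uses the
resulting data to choose the next. Condition~\eqref{eq:select} says that no
policy, even with its bonus added, looks much better than the average
member. Section~\ref{sec:oracle} shows that such a committee always exists
and finds it with the oracle. Step~\ref{step:estimate} only defines
functions and does not enumerate $\Pi$. We regard
Steps~\ref{step:estimate} and~\ref{step:select} as part of the first round
of epoch $j+1$.

\subsection*{ALGORITHM ANALYSIS}

Write $b_j\doteq b_{C_j}(\pimax)$. We first show that no policy is
overrated, that $\pimax$ is underrated by little more than $b_j$, and that
the sample detects any committee that neglects $\pimax$.

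\begin{lem}\label{lem:dev}
Fix an epoch $j\ge0$ and an integer $k\ge1$, and let
$\epsilon\doteq2k\,2^{-j}$. With probability at least $1-3(\delta/5)^k$, the
estimates of epoch $j$ satisfy
\begin{align}
\heta(\pi)&\le\eta(\pi)+\epsilon
  &&\text{for all }\pi\in\Pi,\label{eq:upper}\\
\heta(\pimax)&\ge\eta(\pimax)-b_j-\epsilon,\label{eq:lower}\\
\hb_C(\pimax)&\ge\tfrac12\,b_C(\pimax)-\epsilon
  &&\text{for all }C\in\Pi^{m_{j+1}}.\label{eq:bonus}
\end{align}
\end{lem}

\begin{proof}
If $Z_1,\dots,Z_n$ are independent and positive with means at most $1+u$,
then Markov's inequality for their product gives
\begin{equation}\label{eq:markov}
\Pr\left[\frac1n\sum_t\ln Z_t>u+\frac\ell n\right]
\le(1+u)^ne^{-nu-\ell}\le e^{-\ell}.
\end{equation}
Put $n=n_j$, $m=m_{j+1}$ and $M=m_j+K$, so that $M\le m$ and
$\epsilon=mkL/n$. Condition on the earlier epochs. Then $C_j$ is fixed and
the rounds of epoch $j$ are i.i.d. Since $W_{C_j}(x,a)\,w_{C_j}(x,a)=1/M$
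and rewards lie in $[0,1]$,
\[
\E[y_t(\pi)]=\frac{\eta(\pi)}M,\qquad
\E[y_t(\pimax)^2]\le\frac{b_j}M .
\]
We apply~\eqref{eq:markov} three times.
\begin{itemize}
\item For each $\pi$, take $Z_t=1+y_t(\pi)$, $u=\eta(\pi)/M$ and $\ell=kL$.
  Multiplying by $M$ gives~\eqref{eq:upper}.
\item Take $Z_t=1/(1+y_t(\pimax))$ and $\ell=kL$. Since
  $1/(1+y)\le1-y+y^2$ for $y\ge0$, we may take $u=(b_j-\eta(\pimax))/M$.
  Multiplying by $-M$ gives~\eqref{eq:lower}.
\item For each $C\in\Pi^m$, take $Z_t=\exp(-w_C(x_t,\pimax(x_t)))$ and
  $\ell=mkL$. Since $e^{-w}\le1-w/2$ on $[0,1]$, we may take
  $u=-b_C(\pimax)/2$. This gives~\eqref{eq:bonus}.
\end{itemize}
The total failure probability is at most $Ne^{-kL}+e^{-kL}+N^me^{-mkL}$.
Each term is at most $(\delta/5)^k$, because $Ne^{-L}\le\delta/5$.
\end{proof}

Let $\rho_j\doteq\eta(\pimax)-\eta(C_j)+K/m_j\in[0,2]$.
By~\eqref{eq:play}, $\rho_j$ bounds the expected regret of each round of
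epoch $j$, given the preceding rounds.

\begin{lem}\label{lem:step}
On the event of Lemma~\ref{lem:dev},
\[
\rho_{j+1}+4b_{j+1}\ \le\ b_j+25k\,2^{-j}.
\]
\end{lem}

\begin{proof}
Take $\pi=\pimax$ and $C=C_{j+1}$ in~\eqref{eq:select}. Bound the left side
by~\eqref{eq:lower} and~\eqref{eq:bonus}, and the right side
by~\eqref{eq:upper}:
\[
\bigl(\eta(\pimax)-b_j-\epsilon\bigr)+\bigl(4b_{j+1}-8\epsilon\bigr)
\ \le\ \eta(C_{j+1})+\epsilon+\frac{9K}{m_{j+1}}.
\]
Hence $\rho_{j+1}+4b_{j+1}\le b_j+10\epsilon+10K/m_{j+1}
=b_j+(20k+5)\,2^{-j}$.
\end{proof}

Each epoch is four times as long as the one before, so the terms $b_j$
cancel when we sum over rounds.

\begin{thm}\label{thm:regret}
For every $D$, $\Pi$ and $T$, with probability at least $1-\delta$, the
regret of $\COM$ after $T$ rounds is at most $408\sqrt{TKL}$.
\end{thm}

\begin{proof}
Let $J$ be the epoch containing round $T$. If $J=0$, then $T\le KL$ and the
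regret is at most $T\le\sqrt{TKL}$. Otherwise $T\ge n_{J-1}$, that is,
\begin{equation}\label{eq:J}
2^J\le2\sqrt{T/(KL)}.
\end{equation}
Apply Lemmas~\ref{lem:dev} and~\ref{lem:step} to each epoch $j<J$ with
$k=J-j$. Their conclusions all hold except with probability
$3\sum_{k\ge1}(\delta/5)^k\le3\delta/4$. Multiplying by $4^{j+1}$, we get
\begin{equation}\label{eq:telescope}
4^{j+1}\rho_{j+1}\ \le\ 4^{j+1}b_j-4^{j+2}b_{j+1}+100\,(J-j)\,2^j .
\end{equation}
Sum over $j<J$. Using $\sum_{k\ge1}k2^{-k}=2$, then
$\rho_0+4b_0\le6\le3\cdot2^J$, and then~\eqref{eq:J}, we obtain
\[
\sum_{j=0}^Jn_j\rho_j
\ \le\ KL\bigl(\rho_0+4b_0+200\cdot2^J\bigr)
\ \le\ 203\cdot2^JKL\ \le\ 406\sqrt{TKL}.
\]
As $\rho_J\ge0$, this bounds the sum of the conditional expected regrets of
rounds $1,\dots,T$, even if epoch $J$ is unfinished. By Azuma's inequality,
the regret exceeds that sum by more than $\sqrt{2TL}$ with probability at
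most $e^{-L}\le\delta/5$. Finally, $3\delta/4+\delta/5<\delta$.
\end{proof}

\section{USING AN ARGMAX ORACLE}\label{sec:oracle}

It remains to carry out Step~\ref{step:select}. Fix an epoch $j$ and its
data, and put $n=n_j$ and $m=m_{j+1}$. Call the left side
of~\eqref{eq:select} the \emph{gain} of $\pi$:
\[
g_C(\pi)\doteq\heta(\pi)+8\,\hb_C(\pi).
\]
Both $\heta(\pi)$ and $g_C(\pi)$ are sums over $t$ of known terms that depend
on $\pi$ only through $\pi(x_t)$. One call to $\AMO$ therefore maximizes
either of them. Write $C_{-i}$ for $C$ with its $i$th member removed.

\begin{algorithm}[ht]
\caption{$\SWAP$}\label{alg:swap}
Let $C=(\pi_1,\dots,\pi_m)$ consist of $m$ copies of a maximizer of $\heta$.
Repeat:
\begin{enumerate}
\item Call $\AMO$ to find a policy $\pi$ that maximizes $g_C(\pi)$.
\item If $g_C(\pi)\le\heta(C)+9K/m$, return $C$.
\item Choose $i$ to minimize $g_{C_{-i}}(\pi_i)$, and replace $\pi_i$ by $\pi$.
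\end{enumerate}
\end{algorithm}

Any committee returned by Algorithm~\ref{alg:swap}
satisfies~\eqref{eq:select}, so we need only bound the number of swaps. Let
$H_v\doteq1+\frac12+\dots+\frac1v$, with $H_0\doteq0$.

\begin{lem}\label{lem:swap}
$\SWAP$ returns after at most $8mH_m$ swaps.
\end{lem}

\begin{proof}
For a committee $C$ of any size, define
\[
\Phi(C)\doteq\sum_i\heta(\pi_i)+\frac8n\sum_t\sum_{a\in A}H_{v_C(x_t,a)}.
\]
Appending a policy $\pi$ to $C$ raises $\Phi$ by exactly $g_C(\pi)$. So
replacing $\pi_i$ by $\pi$ changes $\Phi$ by
$g_{C_{-i}}(\pi)-g_{C_{-i}}(\pi_i)$.

For every context $x$,
\[
\sum_{i=1}^m w_{C_{-i}}(x,\pi_i(x))=\sum_{i=1}^m\frac1{v_C(x,\pi_i(x))}\le K,
\]
because each action that receives a vote contributes exactly $1$. Averaging
over $i$ shows that the outgoing member has
$g_{C_{-i}}(\pi_i)\le\heta(C)+8K/m$. Removing a member can only increase
bonuses, so the incoming policy has
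$g_{C_{-i}}(\pi)\ge g_C(\pi)>\heta(C)+9K/m$. Each swap therefore raises
$\Phi$ by more than $K/m$.

On committees of size $m$, the first term of $\Phi$ starts at its maximum
and the second lies in $[0,8KH_m]$. Hence $\Phi$ can rise by at most $8KH_m$
in total.
\end{proof}

\begin{thm}\label{thm:cost}
In its first $T$ rounds, $\COM$ with $\SWAP$ makes
$O(1+\sqrt{TK/L}\,\log T)$ calls to $\AMO$, each on at most $T$ examples. It
uses $O(T^2K\log(2T))$ further arithmetic operations and policy evaluations.
\end{thm}

\begin{proof}
One call supplies the policy in $C_0$, and a round of epoch $j$ is played
with $O(m_j)$ operations. This settles the case where round $T$ lies in
epoch $J=0$. If $J\ge1$, then $K\le T$, and~\eqref{eq:J} gives
$m_J\le2\sqrt{TK/L}\le2T$. By Lemma~\ref{lem:swap}, finding
$C_1,\dots,C_J$ takes at most
\[
\sum_{j=1}^J\bigl(8m_jH_{m_j}+2\bigr)=O(m_J\log T)
\]
calls. Each call comes with $O(Tm_J)$ operations to tabulate the votes and
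the members' gains. The total is $O(Tm_J^2\log T)=O(T^2K\log T)$.
\end{proof}

Here a logarithm counts as one operation. Exact logarithms are not needed:
Lemma~\ref{lem:swap} holds for any $\heta$, and rounding each summand of
$\heta$ to within $2^{-j}/n_j$ changes only the constant in
Lemma~\ref{lem:step}.

\section{DELAYED FEEDBACK}\label{sec:delay}

Suppose that $r_t$ is revealed only at the end of round $t+\tau$, where
$\tau$ is known. Let $j_0$ be the least $j\ge0$ with $n_j\ge\tau$. Start
$\COM$ at epoch $j_0$, with any committee of size $m_{j_0}$. Let epoch $j$
last $2n_j$ rounds, and use only its first $n_j$ rounds in
Step~\ref{step:estimate}. Their rewards arrive by the end of the epoch.

\begin{thm}\label{thm:delay}
For every $D$, $\Pi$, $\tau$ and $T$, with probability at least $1-\delta$,
this algorithm has regret $O(\tau+\sqrt{TKL})$ after $T$ rounds.
\end{thm}

\begin{proof}
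As before we may assume $T>KL$, so that
$n_{j_0}\le\max\{4\tau,KL\}\le4\tau+\sqrt{TKL}$. Let $J$ be the epoch of
round $T$. If $J=j_0$, the regret is at most $2n_{j_0}$. Otherwise
\eqref{eq:J} holds, and Lemmas~\ref{lem:dev} and~\ref{lem:step} apply
unchanged. Summing~\eqref{eq:telescope} over $j_0\le j<J$ gives
$\sum_{j=j_0}^J2n_j\rho_j\le12n_{j_0}+800\sqrt{TKL}$, except with
probability $3\delta/4$. Azuma's inequality completes the proof as in
Theorem~\ref{thm:regret}.
\end{proof}

Up to a constant factor, this implies the delay bound of
\citet[Theorem~12]{Dudik}, whose algorithm enumerates $\Pi$ and is given
$D_X$.

\appendix
\section{Concentration Inequality}\label{sec:azuma}

\begin{thm}[\citealp{Azuma}]
If $Y_1,\dots,Y_T$ is a martingale difference sequence with $|Y_t|\le1$,
then for every $\ell>0$,
\[
\Pr\left[\sum_{t=1}^TY_t>\sqrt{2T\ell}\right]\le e^{-\ell}.
\]
\end{thm}

Theorems~\ref{thm:regret} and~\ref{thm:delay} use this with $\ell=L$ and
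$Y_t=\E[r_t\mid\text{rounds }1,\dots,t-1]-r_t$.

\end{document}
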